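# The Price of Unknown Structure for Optimal Allocations in Markets with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that allocates scarce items learns faster when it knows the structure of its users' preferences. With $N$ users, $M$ items and a known structure set of entropy $H$, Erginbas, Phade and Ramchandran obtain regret $\widetilde{\mathcal O}(\sqrt{NMHT})$ in $T$ rounds. We determine how far this guarantee can be improved when the market turns out to be simpler than the provider could assume. We construct a static market and one rank-one matrix on which every policy with regret at most $U$ on rank-two matrices has regret $\widetilde\Omega(\min\{U,(NM)^3T^2/U^3\})$. An algorithm for time-varying constraints matches this cubic trade-off over an explicit range of targets. It follows that adapting to an unknown structure is free down to entropy $\sqrt{NM}$, and has a polynomial price below it. In particular, the rank $R$ need not be known. When $N=M$ and $2\le R\le (N/2)^{1/3}$, an exact but unverified initial estimate improves the low-rank guarantee by a factor of $R^2$, and in the worst case by no more, up to logarithms.

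## 1 Introduction

Restaurants, libraries and course registries make recommendations under capacity constraints. Erginbas, Phade and Ramchandran [1] model this task as a combinatorial bandit whose $D=NM$ arms are the user-item pairs. Their provider knows a structure set that contains the mean reward matrix. It also has an initial estimate with a certified error $G$. If the set has log covering number $H$, their regret is $\widetilde{\mathcal O}(\sqrt{D(H+G^2)T})$. For rank $R$ and small $G$, this is $\widetilde{\mathcal O}(\sqrt{NM(N+M)RT})$.

In practice a provider holds several hypotheses and can certify none of them. Last season's estimate may still be correct, a small parametric model may fit, or the rank may be larger than expected. Ideally one policy would pay only for the simplest true hypothesis. We determine when this is possible, and what it costs otherwise.

**Main Challenges:** A short heuristic explains the answer. Suppose that half of the arms are believed to be worse than the rest by $\Delta$, while each of them may have moved up or down by $2\Delta$. Missing the change costs $U\approx DT\Delta$. An arm can be observed at most $T$ times, and the direction of its change is unknown, so it supplies information of order $(T\Delta^2)^2$. The provider should therefore follow about $(T\Delta^2)^{-2}$ arms for the whole horizon. If nothing has changed, this costs $1/(T\Delta^3)\approx D^3T^2/U^3$.

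There are two obstacles to a proof. For the lower bound, the change must itself have low rank, so its entries are dependent, and an adaptive policy might exploit this. For the upper bound, the provider cannot simply keep allocating the same pairs. They compete for capacity, and the constraints change over time.

**Auditing a Random Panel:** We overcome the first obstacle with a second-moment inequality for adaptive sampling. It applies whenever the hidden sign patterns form a group, and it charges adaptivity only a logarithmic factor. For the second, we concentrate exploration on a random panel of arms while leaving every user's and item's expected load unchanged. There are only $N+M$ loads, so few arms resist this operation.

**Our contributions:**

- We prove the cubic lower bound for all policies, with Bernoulli rewards and matrices of rank at most two (Theorem 1).
- For every target $b$ between $(N+M)/\sqrt D$ and $\sqrt D$, we give one policy whose regret at complexity $H$ is
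$$\widetilde{\mathcal O}\Big(\sqrt{DT\,\Phi_b(H)}+D\Big),\qquad \Phi_b(H)=b+H+\min\Big\{\frac{H^2}{b},\Big(\frac{D^2}{b}\Big)^{1/3}\Big\}$$
(Theorem 2). Both branches of the minimum are optimal (Corollary 1).
- We recover the low-rank rate of [1] without the rank or an initial estimate, and we determine the worst-case value of an unverified estimate (Corollaries 2 and 3).

**Related work:**

- **Structured Semi-Bandits:** Low-rank recommendation and matching are also studied in [2, 3]. Qin and Zhang [4] give minimax rates for contextual semi-bandits with a known function class. We borrow log-barrier exploration from [4, 5]. Those rates concern one class at a time, whereas we study the guarantees that can hold together.
- **Model Selection:** Regret frontiers are known for multi-armed [6], contextual [7] and linear [8] bandits. The closest result is that of Marinov and Zimmert [7], whose frontier has the form $b+H^2/b$ in our normalization. Such a trade-off would turn $\sqrt R$ into $R$ when the rank is unknown. Their tight stochastic lower bound is for proper algorithms. We use the safe-versus-uncertain template of [6, 7]. The cubic branch and the threshold $\sqrt D$ do not appear in these frontiers.
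- **Adaptive Confidence Sets:** A squared error in $D$ dimensions can be estimated to accuracy $\sqrt D$ in units of the noise variance [9]. Carpentier et al. [10] use this fact, and repeated observations of entries, to build rank-adaptive confidence sets under passive sampling. Foster et al. [11] use fast loss estimation for model selection in bandits. Our audit builds on these ideas.
- **Adaptive Sensing:** The second-moment method is classical for fixed designs [12]. Lower bounds for adaptive recovery from general linear measurements appear in [13, 14]. We need a detection bound that reflects a cap on the number of observations of each entry.

## 2 Problem setting

Let $N,M\ge2$ and $D=NM$. An *arm* is a pair $a=(u,i)\in[N]\times[M]$, and matrices are treated as vectors indexed by arms. The letters $c,C$ denote positive absolute constants. We put $\ell=10\log(DT)$, and $\widetilde{\mathcal O},\widetilde\Omega$ hide powers of $\ell$.

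### 2.1 Optimal allocations

At the start of round $t$, the provider sees nonnegative integer demands $\mathbf d_t$ and capacities $\mathbf c_t$. It selects an allocation $\mathbf X_t$ from
$$\mathcal X_t=\{\mathbf X\in\{0,1\}^{N\times M}:\mathbf X\mathbf 1\le\mathbf d_t,\ \mathbf X^{\mathsf T}\mathbf 1\le\mathbf c_t\}$$
and observes a reward $Y_{t,a}$ for each selected arm. Replacing $\{0,1\}$ by $[0,1]$ gives a polytope $\mathcal P_t$. By total unimodularity it is the convex hull of $\mathcal X_t$, so each of its points is the mean of a random feasible allocation. An arm $(u,i)$ is *available* if $d_{t,u},c_{t,i}\ge1$.

### 2.2 Learning without a trusted structure

The provider's hypotheses form a *catalogue*. This is a finite set $\mathcal Q\subset[0,1]^{N\times M}$ with code lengths $\kappa$ satisfying $\sum_{\mathbf Q}e^{-\kappa(\mathbf Q)}\le1$. Following the index of resolvability of Barron and Cover [15], define
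$$H(\boldsymbol\Theta)=\min\Big\{D,\ 1+\min_{\mathbf Q\in\mathcal Q}\big(\kappa(\mathbf Q)+T\|\mathbf Q-\boldsymbol\Theta\|_{\mathrm F}^2\big)\Big\}.$$
For example, $\mathcal Q$ can be the union of $T^{-1/2}$-covers of $J$ structure sets. On each set, $H$ is then at most its log covering number plus $2+\log J$. The true matrix need not belong to any of them.

### 2.3 Problem formulation

For a mean reward matrix $\boldsymbol\Theta^*$, let $\mathbf X_t^*$ maximize $\langle\mathbf X,\boldsymbol\Theta^*\rangle$ over $\mathcal X_t$. The regret of a possibly randomized policy $\pi$ is
$$\mathcal R(\pi,\boldsymbol\Theta^*)=\mathbb E\sum_{t=1}^T\langle\mathbf X_t^*-\mathbf X_t,\boldsymbol\Theta^*\rangle .$$
We ask which bounds, as functions of $H(\boldsymbol\Theta^*)$, a single policy can satisfy.

## 3 Methodology

We keep the reward model of [1], normalized to unit scale, and take the constraints to be exogenous.

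**Assumption 1.** The rewards $Y_{t,a}$ are independent and $1$-sub-Gaussian, with means $\theta_a^*\in[0,1]$.

**Assumption 2.** The sequence $(\mathbf c_t,\mathbf d_t)$ is arbitrary but fixed before the interaction.

### 3.1 A cubic lower bound

**Theorem 1.** *Let $M$ be even and $D\ge32$. Consider the static market with demands $M/2$, capacities $N$ and Bernoulli rewards. For every $0<U\le DT/256$ there is a rank-one matrix $\overline{\boldsymbol\Theta}$ with the following property. For each integer $k\ge2$ there is a set $\mathcal L_k$ of at most $(2D)^k$ matrices of rank at most two, such that every policy with regret at most $U$ throughout $\mathcal L_k$ satisfies*
$$\mathcal R(\pi,\overline{\boldsymbol\Theta})\ \ge\ \frac{c}{\log^2D}\,\min\Big\{U,\ \frac{kDT}{U},\ \frac{D^3T^2}{U^3}\Big\}.$$

The policy may know $\overline{\boldsymbol\Theta}$ and $\mathcal L_k$. Taking $k$ large gives the bound in the abstract. The proof is in Appendix A.

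### 3.2 Audited allocations

The next lemma raises the exploration rate on a random panel without violating the constraints.

**Lemma 1 (Tilting).** *Let $\mathbf x\in\mathcal P_t$ and $0<\rho\le1$, and let the $S_a$ be independent Bernoulli$(\rho)$ variables. There are a set $\mathcal W$ of at most $4\ell(N+M)/\rho$ available arms, not depending on $S$, and a point $\mathbf z=\mathbf z(S)\in\mathcal P_t$ such that:*

1. *$z_a\le x_a(1+S_a/\rho)$ for all $a$, and $\mathbf x\pm\varepsilon(\mathbf z-\mathbf x)\in\mathcal P_t$ for small $\varepsilon>0$;*
2. *with probability at least $1-2De^{-\ell}$, we have $z_a\ge S_a\min\{x_a,\rho\}/(4\rho)$ for all $a\notin\mathcal W$.*

The algorithm runs in epochs. It stores rewards in three logs: log 0 is used for estimation, and logs 1 and 2 for auditing. Write $n^j_{t,a}$ and $\overline Y^j_{t,a}$ for the number and average of the rewards of arm $a$ in log $j$ before round $t$. An empty average is zero. Sums over rounds are restricted to the current epoch, and ties are broken by a fixed rule.

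**Algorithm 1 (Audited Allocations).** The inputs are $T$, a catalogue and a target $b$. To start an epoch, empty the logs, set
$$w=\sqrt{b/(DT)},\qquad \rho=\min\{1,(b^2/D)^{1/3}\},\qquad h=b/\rho,$$
and draw independent Bernoulli$(\rho)$ panel indicators $S_a$. In round $t$:

1. **Estimate.** Choose $\widehat{\mathbf Q}\in\mathcal Q$ to minimize the sum of squared errors on log 0 plus $4\kappa(\mathbf Q)$. Project each entry onto $[\overline Y^0_{t,a}\pm(2\ell/n^0_{t,a})^{1/2}]$ if $n^0_{t,a}>0$, and then onto $[0,1]$. Call the result $\widehat\theta_{t,a}$.

2. **Score.** Let $m_{t,a}=\sum_{\tau<t}p_{\tau,a}$, with $\mathbf p_\tau$ from Step 3. Call $a$ *mature* if $m_{t,a}\ge24\ell$. Set $\widetilde\theta_{t,a}=\widehat\theta_{t,a}+wT/m_{t,a}$ for mature arms, and $\widetilde\theta_{t,a}=1$ otherwise.

3. **Plan.** Compute
$$\mathbf x_t\in\arg\max_{\mathbf x\in\mathcal P_t}\ \langle\mathbf x,\widetilde{\boldsymbol\theta}_t\rangle+w\sum_{a\text{ available}}\log x_a .$$
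Apply Lemma 1 to $\mathbf x_t$ to obtain $\mathcal W_t$ and $\mathbf z_t$. Then compute
$$\mathbf x'_t\in\arg\max_{\mathbf x\in\mathcal P_t}\ \langle\mathbf x,\widetilde{\boldsymbol\theta}_t\rangle+\frac{w}{\sqrt\rho}\sum_{a\in\mathcal W_t}\log x_a,\qquad \mathbf p_t=\frac{\mathbf x_t+\mathbf x_t'}2.$$

4. **Audit.** For mature available arms, set
$$\begin{aligned}\mu_{t,a}&=\min\{x_{t,a},\rho,m_{t,a}/T\},& g_{t,a}&=\mu_{t,a}S_a/\rho&&\text{if }a\notin\mathcal W_t,\\ \mu_{t,a}&=\min\{\sqrt\rho\,x'_{t,a},m_{t,a}/T\},& g_{t,a}&=\mu_{t,a}&&\text{if }a\in\mathcal W_t.\end{aligned}$$
Both weights are zero for the other arms. Let
$$\widehat E_t=\sum_{\tau\le t}\sum_a g_{\tau,a}(\overline Y^1_{t,a}-\widehat\theta_{\tau,a})(\overline Y^2_{t,a}-\widehat\theta_{\tau,a}).$$
If $b<D$ and $\widehat E_t>C_0\ell^2h$, double $b$ and redo round $t$ in a new epoch. The absolute constant $C_0$ is fixed in Appendix C.

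5. **Allocate.** Draw a uniform label $j\in\{0,1,2\}$. Play a random allocation with mean $\mathbf p_t$ if $j=0$, and with mean $(\mathbf p_t+\mathbf z_t)/2$ otherwise. Store the rewards in log $j$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $(N+M)/\sqrt D\le b\le\sqrt D$. For every catalogue and every $\boldsymbol\Theta^*$, Algorithm 1 satisfies*
$$\mathcal R(\pi,\boldsymbol\Theta^*)\le C\ell^3\Big(\sqrt{DT\,\Phi_b(H(\boldsymbol\Theta^*))}+D\Big).$$

The two theorems match.

**Corollary 1 (The frontier).** *Let $M$ be even, $D\ge32$ and $T\ge\max\{D,2^{16}\}$. Let $(N+M)/\sqrt D\le b\le k\le\sqrt D$ with $k$ an integer, and put $\phi=\min\{k^2/b,(D^2/b)^{1/3}\}$. Consider structure sets with $|\mathcal L|\le e^b$ and $|\mathcal L'|\le(2D)^k$.*

1. *One policy has regret $\widetilde{\mathcal O}(\sqrt{DTb})$ on $\mathcal L$ and $\widetilde{\mathcal O}(\sqrt{DT\phi})$ on $\mathcal L'$.*
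2. *For each $1\le\Lambda\le(\phi/b)^{1/4}$, there are a market and two such sets for which regret at most $\sqrt{DT\phi}/\Lambda$ on $\mathcal L'$ forces regret $\widetilde\Omega(\Lambda\sqrt{DTb})$ on $\mathcal L$.*

The choice $b=\sqrt D$ gives regret $\widetilde{\mathcal O}(\sqrt{DT(H+\sqrt D)}+D)$. Thus, for $T\ge D$, the rate of [1] holds simultaneously for all catalogued structures of entropy at least $\sqrt D$. This threshold cannot be lowered. By Theorem 1 with $k=\lfloor\sqrt D\rfloor$, attaining that rate on one set of entropy $\widetilde{\mathcal O}(\sqrt D)$ can force regret $\widetilde\Omega(D^{3/4}\sqrt T)$ on a singleton.

The cubic branch relies on the form of the allocation constraints. It fails for the general action sets considered in the appendix of [1].

**Proposition 1.** *Let $N,M$ be even, $D\ge512$ and $2\le k\le\sqrt D$. There is a fixed action set in $\{0,1\}^D$ for which Theorem 1 holds without the third term of the minimum.*

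For that action set, the term $(D^2/b)^{1/3}$ must be replaced by at least $D/b$, up to logarithms.

### 3.3 Low-rank markets

Let $\boldsymbol\Theta^*_R$ denote a best rank-$R$ approximation of $\boldsymbol\Theta^*$ in Frobenius norm.

**Corollary 2 (Unknown rank).** *A policy that is given neither a rank nor an initial estimate achieves, for every $\boldsymbol\Theta^*$, regret*
$$\widetilde{\mathcal O}\Big(\min_{R\ge1}\Big\{\sqrt{NM(N+M)RT}+T\sqrt{NM}\,\|\boldsymbol\Theta^*-\boldsymbol\Theta^*_R\|_{\mathrm F}\Big\}+NM\Big).$$

**Corollary 3 (Value of an unverified estimate).** *Let $N=M$ be even, $2\le R\le(N/2)^{1/3}$ and $T\ge N^2$. Write $U_R=\sqrt{N^3RT}$ for the rate of [1].*

1. *Given any estimate $\overline{\boldsymbol\Theta}\in[0,1]^{N\times N}$, some policy has regret $\widetilde{\mathcal O}(U_R)$ on all matrices of rank at most $R$, and regret $\widetilde{\mathcal O}(U_R/R^2)$ at $\overline{\boldsymbol\Theta}$.*
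2. *Let $\Lambda\ge1$ satisfy $\Lambda U_R\le DT/256$. In the market of Theorem 1, there is a rank-one $\overline{\boldsymbol\Theta}$ such that regret at most $\Lambda U_R$ on all matrices of rank at most $R$ forces regret at least $cU_R/(R^2\Lambda^3\log^2D)$ at $\overline{\boldsymbol\Theta}$.*

At constant rank, therefore, a policy that keeps the guarantee of [1] cannot improve it polynomially even on this one matrix, disclosed in advance.

## 4 Conclusion and future directions

We have determined the price of not knowing the structure of a constrained market. It is logarithmic above entropy $\sqrt{NM}$ and follows a two-branch frontier below it.

The results leave several questions open. The lower bound is a worst case over markets and uses large demands, so unit-demand markets may have a different frontier. The upper bound does not cover targets below $(N+M)/\sqrt{NM}$, or constraints that react to feedback. Finally, the least-squares step searches a catalogue that may be exponentially large, and we make no claim of computational efficiency.

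## References

[1] Y. E. Erginbas, S. Phade, and K. Ramchandran, "Interactive recommendations for optimal allocations in markets with constraints," arXiv:2207.04143, 2022.

[2] P. Jain and S. Pal, "Online low rank matrix completion," arXiv:2209.03997, 2022.

[3] Z. Tang, W. Chen, and K. Xu, "Match made with matrix completion: Efficient learning under matching interference," arXiv:2601.06982, 2026.

[4] H. Qin and C. Zhang, "Optimal and efficient contextual combinatorial semi-bandits with general function approximation," arXiv:2607.13686, 2026.

[5] D. Foster, C. Gentile, M. Mohri, and J. Zimmert, "Adapting to misspecification in contextual bandits," *NeurIPS*, 2020.

[6] T. Lattimore, "The Pareto regret frontier for bandits," *NeurIPS*, 2015.

[7] T. Marinov and J. Zimmert, "The Pareto frontier of model selection for general contextual bandits," *NeurIPS*, 2021.

[8] Y. Zhu and R. Nowak, "Pareto optimal model selection in linear bandits," *AISTATS*, 2022.

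[9] J. Robins and A. van der Vaart, "Adaptive nonparametric confidence sets," *Annals of Statistics*, 2006.

[10] A. Carpentier, O. Klopp, M. Löffler, and R. Nickl, "Adaptive confidence sets for matrix completion," *Bernoulli*, 2018.

[11] D. Foster, A. Krishnamurthy, and H. Luo, "Model selection for contextual bandits," *NeurIPS*, 2019.

[12] Y. Ingster and I. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] E. Arias-Castro, E. Candès, and M. Davenport, "On the fundamental limits of adaptive sensing," arXiv:1111.4646, 2011.

[14] P. Kacham and D. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," arXiv:2311.17281, 2023.

[15] A. Barron and T. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, 1991.

[16] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, 1970.

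[17] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," arXiv:1408.5099, 2014.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] E. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, 2011.

## A Proofs for Lower Bounds

### A.1 A second-moment inequality for adaptive sampling

**Lemma 2.** *Let $\mathbf s$ be uniform on a subgroup of $\{\pm1\}^n$, with $n\ge2$, and let $0<\epsilon\le1$. Put $q=\lceil\log_2n\rceil$ and $\beta=8q\epsilon^2$. A procedure that does not see $\mathbf s$ adaptively chooses indices $a_1,a_2,\dots\in[n]$, and may stop adaptively. After each choice it sees a fresh uniform sign $\xi_j$. Suppose that its final vector of counts always lies in a finite set $\mathcal N$. Then $L=\mathbb E_{\mathbf s}\prod_j(1+\epsilon\xi_js_{a_j})$ satisfies*
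$$\mathbb EL^2\le3\max_{\boldsymbol\nu\in\mathcal N}\mathbb E_{\mathbf s}\exp(\beta\langle\boldsymbol\nu,\mathbf s\rangle).$$

*Proof.* The characters $\chi$ of the subgroup are the distinct functions given by monomials in $\mathbf s$. The trivial character has mean one, and all others have mean zero. Let $\chi_a(\mathbf s)=s_a$. With products over the steps made so far, define
$$Z_\chi=\mathbb E_{\mathbf s}\Big[\chi(\mathbf s)\prod_j(1+\epsilon\xi_js_{a_j})\Big],\qquad G_\chi=\mathbb E_{\mathbf s}\Big[\chi(\mathbf s)\prod_{a=1}^n\Big(1+\frac{s_a}n\Big)\prod_j(1+\beta s_{a_j})\Big].$$
Expanding the products shows that $G_\chi>0$ and $G_1\ge1$.

Fix $a$ and write $\chi'=\chi\chi_a$. Separating the factor $1+s_a/n$ gives $G_\chi=f_\chi+f_{\chi'}/n$ and $G_{\chi'}=f_{\chi'}+f_\chi/n$ for some $f_\chi,f_{\chi'}\ge0$. Hence $r=G_{\chi'}/G_\chi$ lies in $[1/n,n]$.

Put $y_\chi=Z_\chi^2/G_\chi$. We claim that $\Psi=\sum_\chi y_\chi^q$ is a supermartingale. Choosing $a$ replaces $Z_\chi$ by $Z_\chi+\epsilon\xi Z_{\chi'}$ and $G_\chi$ by $G_\chi+\beta G_{\chi'}$. Bonami's two-point inequality [16] states that
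$$\mathbb E(A+B\xi)^{2q}\le(A^2+(2q-1)B^2)^q$$
for real $A,B$. Since $(2q-1)\epsilon^2\le\beta/4$, the new value of $y_\chi^q$ has conditional mean at most
$$\Big(\frac{y_\chi+\beta r\,y_{\chi'}/4}{1+\beta r}\Big)^q\le(1-\lambda_\chi)y_\chi^q+4^{-q}\lambda_\chi y_{\chi'}^q,\qquad\lambda_\chi=\frac{\beta r}{1+\beta r},$$
where the inequality is convexity. Moreover,
$$\frac{\lambda_\chi}{\lambda_{\chi'}}=\frac{r^2+\beta r}{1+\beta r}\le\max\{1,r^2\}\le n^2\le4^q.$$
The conditional mean is therefore at most $(1-\lambda_\chi)y_\chi^q+\lambda_{\chi'}y_{\chi'}^q$. Since $\chi\mapsto\chi'$ is a bijection, summing over $\chi$ proves the claim.

Initially $\Psi=G_1^{-q}\le1$. At the end $Z_1=L$, so Jensen's inequality gives $\mathbb E[L^2/G_1]\le1$.

It remains to bound the final $G_1$. Replacing each $1+\beta s_a$ by $e^{\beta s_a}=\cosh\beta+s_a\sinh\beta$ can only increase $G_1$, because every monomial has nonnegative mean. Also $0\le\prod_a(1+s_a/n)\le3$. Thus $G_1\le3\,\mathbb E_{\mathbf s}e^{\beta\langle\boldsymbol\nu,\mathbf s\rangle}$ for the realized counts $\boldsymbol\nu$. ∎

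### A.2 Rank-one patterns of small entropy

**Lemma 3.** *For even $M$ and $k\ge2$, there is a group, under entrywise multiplication, of at most $(2D)^k$ rank-one sign matrices of size $N\times M/2$ whose uniform element $\mathbf s$ has two properties. First, $\mathbb E(\sum_as_a)^2=D/2$. Second, $\mathbb Ee^{\langle\mathbf K,\mathbf s\rangle}\le2$ whenever $\sum_a|K_a|\le k/8$ and $\|\mathbf K\|_{\mathrm F}\le1/2$.*

*Proof.* Identify the users with distinct points of a field of characteristic two with at most $2N$ elements. Let $\varphi$ be a nonzero $\mathbb F_2$-linear functional, and let $f$ be a uniform polynomial of degree less than $k$. The signs $\sigma_u=(-1)^{\varphi(f(u))}$ are uniform and $k$-wise independent. The vector $\boldsymbol\sigma$ is uniform on a group of size at most $(2N)^k$.

Construct $\boldsymbol\sigma'\in\{\pm1\}^{M/2}$ independently in the same way, using a field of size at most $M$. Put $\mathbf s=\boldsymbol\sigma\boldsymbol\sigma'^{\mathsf T}$. Pairwise independence gives the first property.

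Suppose for the moment that all the signs are independent, and let $\mathbf g$ be a standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$ twice,
$$\mathbb Ee^{\boldsymbol\sigma^{\mathsf T}\mathbf K\boldsymbol\sigma'}\le\mathbb Ee^{\boldsymbol\sigma^{\mathsf T}\mathbf K\mathbf g}\le\mathbb Ee^{\|\mathbf K\mathbf g\|^2/2}=\det(\mathbf I-\mathbf K^{\mathsf T}\mathbf K)^{-1/2}\le(1-\|\mathbf K\|_{\mathrm F}^2)^{-1/2}\le\frac2{\sqrt3}.$$
The first $k$ moments of $\langle\mathbf K,\mathbf s\rangle$ are the same under $k$-wise independence. The two exponential moments thus differ by at most
$$2\sum_{j>k}\frac{(k/8)^j}{j!}\le2\sum_{j\ge3}(e/8)^j<\frac12 .\qquad∎$$

### A.3 Proof of Theorem 1

Set $\Delta=64U/(DT)$ and $\epsilon=4\Delta\le1$. Call half of the items *established* and the other half *new*. Every arm of an established item has mean $1/2+\Delta$. A new arm $a$ has mean $1/2$ under $\overline{\boldsymbol\Theta}$, and mean $1/2+2\Delta s_a$ under $\boldsymbol\Theta_{\mathbf s}$. Let $\mathcal L_k$ consist of the $\boldsymbol\Theta_{\mathbf s}$ with $\mathbf s$ in the group of Lemma 3. The rows of $\overline{\boldsymbol\Theta}$ are equal, and each $\boldsymbol\Theta_{\mathbf s}$ is a rank-one perturbation of it.

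Let $V$ be the total number of allocations of new arms. Under $\overline{\boldsymbol\Theta}$, the realized regret is at least $\Delta V$.

Suppose that $\mathbf s$ has $P$ positive entries. The optimal value of a round under $\boldsymbol\Theta_{\mathbf s}$ is $\frac D2(\frac12+\Delta)+P\Delta$. An allocation with $v$ new arms has value at most $\frac D2(\frac12+\Delta)+v\Delta$. The realized regret is therefore at least $\Delta(PT-V)$, and it is always nonnegative.

Take $\beta$ from Lemma 2 with $n=D/2$, and set
$$m=\min\Big\{\frac{DT}{16},\ \frac{k}{8\beta},\ \frac1{4\beta^2T}\Big\}.$$
Let $\mathbb P_0$ be the law under $\overline{\boldsymbol\Theta}$, and let $\mathbb P_1$ be the law under $\boldsymbol\Theta_{\mathbf s}$ with $\mathbf s$ uniform.

Chebyshev's inequality gives $\mathbb P_1(P<D/8)\le8/D\le1/4$. On the event $\{P\ge D/8,\ V\le m\}$, the realized regret is at least $\Delta DT/16=4U$. By Markov's inequality, this event has probability at most $1/4$. Hence $\mathbb P_1(V>m)\ge1/2$.

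List the observations of new arms round by round, in a fixed order within each round, and encode them as $\xi=2Y-1$. Condition on the policy's random seed and on all rewards of established arms, whose law is the same in every instance. The identity of each listed arm is determined by the preceding signs. The event $\{V>m\}$ is determined by the list truncated to $\lfloor m\rfloor$ terms. The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ on this truncated list is the variable $L$ of Lemma 2.

The counts in the truncated list satisfy $\sum_a\nu_a\le m$ and $\nu_a\le T$. Thus $\mathbf K=\beta\boldsymbol\nu$ has $\sum_aK_a\le k/8$ and $\|\mathbf K\|_{\mathrm F}^2\le\beta^2Tm\le1/4$. Lemmas 2 and 3 give $\mathbb E_0L^2\le6$. By Cauchy–Schwarz,
$$\tfrac14\le\mathbb P_1(V>m)^2\le6\,\mathbb P_0(V>m).$$
Therefore $\mathcal R(\pi,\overline{\boldsymbol\Theta})\ge\Delta m/24$. Substituting $\beta=128q\Delta^2$ and the value of $\Delta$ finishes the proof. ∎

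### A.4 Proof of Proposition 1

Keep the same matrices. Allow two kinds of action: all established arms, or any $D/4$ established arms together with any $D/4$ new arms. The realized regret under $\overline{\boldsymbol\Theta}$ is $\Delta V$.

Chebyshev's inequality gives $P\ge7D/32$ with probability at least $1-128/D\ge3/4$. On this event, the best action of the second kind exceeds the first by at least $\Delta(7D/32-3D/32)=\Delta D/8$. The realized regret is then at least $\Delta(DT/8-V)$. With $m=\min\{DT/16,k/(8\beta)\}$, we obtain $\mathbb P_1(V>m)\ge1/2$ as before.

Now $V$ is a multiple of $D/4$. We may therefore truncate the list after $\lfloor4m/D\rfloor$ actions of the second kind. This gives $\nu_a\le4m/D$ and $\|\mathbf K\|_{\mathrm F}^2\le4\beta^2m^2/D\le1/16$. Again $\mathcal R(\pi,\overline{\boldsymbol\Theta})\ge\Delta m/24$. ∎

## B Tilting a Fractional Allocation

We use the reweighting lemma of Cohen et al. [17, Lemma 1]. Given a matrix with $n$ columns and $\alpha>0$, one can multiply its rows by weights in $[0,1]$, at most $n/\alpha$ of them different from one, so that the orthogonal projection onto the resulting column space has all diagonal entries at most $\alpha$.

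We also use Bernstein's inequality [18, Section 2.8]. A sum of independent centered variables, each bounded by $K$ and with total variance at most $\sigma^2$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\sigma^2+2Kx/3))$.

*Proof of Lemma 1.* Let $\mathbf A$ be the $D\times(N+M)$ incidence matrix between arms and constraints. Put $y_a=\min\{x_a,\rho\}\mathbb 1\{x_a\le1/2\}$. Apply the reweighting lemma to $\operatorname{diag}(\mathbf y)\mathbf A$ with $\alpha=\rho/(4\ell)$. Let $\omega_a$ be the weights and $\boldsymbol\Pi$ the projection. Let $\mathcal W$ contain the available arms with $\omega_a<1$.

Put $v_a=S_a/\rho-1$. If $\|\boldsymbol\Pi\mathbf v\|_\infty>1$, set $\mathbf z=\mathbf x$. Otherwise set
$$z_a=x_a+\tfrac14\omega_ay_a\big(v_a-(\boldsymbol\Pi\mathbf v)_a\big).$$
The summands of $(\boldsymbol\Pi\mathbf v)_a$ are bounded by $\alpha/\rho=1/(4\ell)$, and their total variance is at most $\Pi_{aa}/\rho\le1/(4\ell)$. By Bernstein's inequality, the second case has probability at least $1-2De^{-\ell}$.

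In that case, the definition of $\boldsymbol\Pi$ gives $\mathbf A^{\mathsf T}(\mathbf z-\mathbf x)=0$. Since $v_a-(\boldsymbol\Pi\mathbf v)_a\in[S_a/\rho-2,\,S_a/\rho]$ and $y_a\le x_a$,
$$\frac{x_a}2+\frac{\omega_ay_aS_a}{4\rho}\le z_a\le x_a+\frac{y_aS_a}{4\rho}.$$
Only coordinates with $0<x_a\le1/2$ move, and they stay in $[0,3/4]$. This proves feasibility and part 1. For part 2, use the left inequality when $x_a\le1/2$, and use $z_a=x_a>1/2$ otherwise. ∎

## C Proofs for Estimation and Auditing

Fix an epoch and condition on everything before it. We analyze the run that ignores restarts and continues to round $T$. It agrees with the algorithm until the epoch ends. In this appendix and in Lemma 7, $b$ is the target of this epoch. Write $H=H(\boldsymbol\Theta^*)$, $\delta_{t,a}=\theta^*_a-\widehat\theta_{t,a}$ and $|S|=\sum_aS_a$. Since $b\ge(N+M)/\sqrt D\ge2$ and $N+M\le D$,
$$h\ge\sqrt{\rho D},\qquad h\ge1/\rho,\qquad(N+M)\rho^{-3/2}\le D.\tag{1}$$

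Let $\mathcal T$ be the $\sigma$-field generated by all labels, and by the allocations and rewards of rounds with label 0. The quantities $\widehat{\boldsymbol\theta}_t,\mathbf x_t,\mathbf x'_t,\mathcal W_t,\mathbf m_t,\boldsymbol\mu_t$ are $\mathcal T$-measurable. By Assumption 2, $S$ is independent of $\mathcal T$. The rewards in logs 1 and 2 affect no allocation in this run. They therefore remain independent, with their original laws, given $\mathcal T$, $S$ and all allocations.

"With high probability" will mean with probability at least $1-CDTe^{-\ell}$, simultaneously for all rounds and arms.

**Lemma 4.** *With high probability, every mature arm satisfies $n^0_{t,a}\ge m_{t,a}/8$ and*
$$n^j_{t,a}\ge\frac1{24}\Big(m_{t,a}+\sum_{\tau<t}z_{\tau,a}\Big)\qquad(j=1,2).$$

*Proof.* If indicators $I_\tau$ have conditional means $\pi_\tau$, then $\exp\sum_\tau(\pi_\tau/2-I_\tau)$ is a supermartingale. By the maximal inequality, with probability at least $1-e^{-\ell}$ we have $\sum I_\tau\ge\frac12\sum\pi_\tau-\ell$ at all times. An arm enters log 0 with probability $p_{\tau,a}/3$, and each other log with probability $(p_{\tau,a}+z_{\tau,a})/6$. Now use $\ell\le m_{t,a}/24$. ∎

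**Lemma 5.** *On a $\mathcal T$-measurable event of high probability,*
$$m_{t,a}\delta_{t,a}^2\le64\ell\ \text{ for mature }a,\qquad\sum_{a\text{ mature}}m_{t,a}\delta_{t,a}^2\le128\ell H.$$

*Proof.* Let $L_t$ be the squared loss on log 0. Put $\Gamma_t(\mathbf Q)=\sum_an^0_{t,a}(Q_a-\theta^*_a)^2$. Let $\Xi_t(\mathbf Q)$ be the sum of $(Q_a-\theta_a^*)(Y_{\tau,a}-\theta_a^*)$ over log 0. Then $L_t(\mathbf Q)-L_t(\boldsymbol\Theta^*)=\Gamma_t-2\Xi_t$.

Both $\exp(\pm\Xi_t/2-\Gamma_t/8)$ are supermartingales. The maximal inequality and a union bound show that, with probability at least $1-2e^{-\ell}$,
$$2|\Xi_t(\mathbf Q)|\le\tfrac12\Gamma_t(\mathbf Q)+4\kappa(\mathbf Q)+4\ell\qquad\text{for all }t,\mathbf Q.$$
Comparing the penalized loss of $\widehat{\mathbf Q}$ with that of any $\mathbf Q$ gives
$$\Gamma_t(\widehat{\mathbf Q})\le3\Gamma_t(\mathbf Q)+16\kappa(\mathbf Q)+16\ell\le16\ell\big(1+\kappa(\mathbf Q)+T\|\mathbf Q-\boldsymbol\Theta^*\|_{\mathrm F}^2\big).$$

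For each arm and each $n\le T$, the sub-Gaussian martingale bound shows that its first $n$ noise terms in log 0 sum to more than $\sqrt{2n\ell}$ in absolute value with probability at most $2e^{-\ell}$. So, with high probability, every interval in Step 1 contains its true mean. The projections then increase no error, and they ensure that $n^0_{t,a}\delta_{t,a}^2\le8\ell$.

The two bounds together give $\sum_an^0_{t,a}\delta_{t,a}^2\le16\ell H$. Apply the bound on $n^0_{t,a}$ in Lemma 4, which is a $\mathcal T$-measurable event. ∎

The audit estimates the quantity $E_t=\sum_{\tau\le t}\sum_a\mu_{\tau,a}\delta_{\tau,a}^2$.

**Lemma 6.** *There is an absolute constant $C_1$ such that, with high probability,*
$$E_t\le128\ell H,\qquad \tfrac14E_t-C_1\ell^2h\le\widehat E_t\le3E_t+C_1\ell^2h.$$

*Proof.* Condition on $\mathcal T$, within the event of Lemma 5. Since $\mu_{\tau,a}\le m_{\tau,a}/T$, the first bound holds, and each arm contributes at most $64\ell$ to $E_t$.

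*Sampling the panel.* Let $F_t=\sum_{\tau\le t}\sum_ag_{\tau,a}\delta_{\tau,a}^2$. Then $F_t-E_t=\sum_a(S_a/\rho-1)f_a$, where the $f_a\in[0,64\ell]$ are fixed and sum to at most $E_t$. The variance is at most $64\ell E_t/\rho$. Bernstein's inequality and (1) give, with high probability,
$$|F_t-E_t|\le\tfrac12E_t+C\ell^2h.\tag2$$
Also $|S|\le2\rho D+\ell$ with high probability, because $\mathbb Ee^{|S|}\le e^{2\rho D}$.

*Observing the panel.* Put $\gamma_a=\sum_{\tau\le t}g_{\tau,a}$. An arm with $\gamma_a>0$ is mature at time $t$. By part 2 of Lemma 1 and by Lemma 4, with high probability such an arm satisfies
$$\gamma_a\le S_a\Big(1+4\sum_{\tau<t}z_{\tau,a}\Big)+\sqrt\rho\,(1+2m_{t,a})\le C(S_a+\sqrt\rho)\,n^j_{t,a}\qquad(j=1,2).\tag3$$

Condition further on $S$ and all allocations. The errors $\xi^j_a=\overline Y^j_{t,a}-\theta^*_a$ of these arms are independent, centered and sub-Gaussian, with variance proxies $1/n^j_{t,a}$. With $\alpha_a=\sum_{\tau\le t}g_{\tau,a}\delta_{\tau,a}$,
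$$\widehat E_t-F_t=\sum_a\alpha_a(\xi_a^1+\xi_a^2)+\sum_a\gamma_a\xi_a^1\xi_a^2.$$

Cauchy–Schwarz gives $\alpha_a^2\le\gamma_a\sum_\tau g_{\tau,a}\delta_{\tau,a}^2$. By (3), the first sum has variance proxy at most $CF_t$. With high probability, its absolute value is at most $C\sqrt{\ell F_t}\le F_t/2+C\ell$.

The terms of the second sum are independent and centered. By (3), they have sub-exponential norms $K_a\le C(S_a+\sqrt\rho)$. Such a sum has absolute value at most $C(\sqrt{\ell\sum K_a^2}+\ell\max K_a)$ with probability at least $1-2e^{-\ell}$ [18, Lemma 2.7.7 and Theorem 2.8.1]. By (1), this is at most
$$C\big(\sqrt{\ell(|S|+\rho D)}+\ell\big)\le C\ell h.$$
Hence $|\widehat E_t-F_t|\le F_t/2+C\ell h$. Combine this with (2). ∎

Set $C_0=C_1+384$. Two facts hold on the event of Lemma 6. There is no restart if $H\le h$. If $b<D$ and round $t$ is played in this epoch, then $E_t\le C\ell^2h$.

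## D Proofs for Regret Bounds

**Lemma 7.** *The expected regret of an epoch is at most*
$$C\ell^2\Big(\sqrt{DT}\Big(\sqrt b+\sqrt H+\frac{\min\{H,h\}}{\sqrt b}\Big)+D\Big).$$

*Proof.* We omit the subscript $t$ where possible. The conditional mean of the allocation is $\overline{\mathbf x}=(\mathbf x+\mathbf x'+\mathbf z)/3$. A restart is decided before the label and allocation are drawn. It therefore suffices to bound the expected sum of $r_t=\langle\mathbf X^*-\overline{\mathbf x},\boldsymbol\Theta^*\rangle$ over the rounds played. Since $0\le r_t\le D$, the failure events of Appendix C contribute $\mathcal O(1)$.

First-order optimality in Step 3, the bound on $|\mathcal W|$ and (1) give
$$\langle\mathbf X^*-\mathbf x,\widetilde{\boldsymbol\theta}\rangle\le wD-w\sum_{a\text{ available}}\frac{X_a^*}{x_a},\qquad\langle\mathbf X^*-\mathbf x',\widetilde{\boldsymbol\theta}\rangle\le4\ell wD-w\sum_{a\in\mathcal W}\frac{X_a^*}{\sqrt\rho\,x'_a}.$$
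By part 1 of Lemma 1, the first objective has zero derivative at $\mathbf x$ in the direction $\mathbf z-\mathbf x$. Hence
$$\langle\mathbf x-\mathbf z,\widetilde{\boldsymbol\theta}\rangle=w\sum_{a\text{ available}}\frac{z_a-x_a}{x_a}\le\frac{w|S|}\rho .$$

For mature available arms, put
$$\psi_a=\frac{wT}{m_a}+\frac w{3x_a}+\frac{w}{3\sqrt\rho\,x_a'}\mathbb 1\{a\in\mathcal W\},$$
where the last term is zero outside $\mathcal W$. Immature arms have $\theta_a^*\le\widetilde\theta_a$. Combining the preceding bounds,
$$r_t\le2\ell wD+\frac{w|S|}\rho+I_t+J_t,$$
where
$$I_t=\sum_{a\text{ mature, available}}(\delta_a-\psi_a)_+,\qquad J_t=\sum_a\overline x_a|\widetilde\theta_a-\theta_a^*|.$$
All four terms are nonnegative, so any of their sums may be extended to the run without restarts. The first two contribute at most $C\ell wDT=C\ell\sqrt{DTb}$ in expectation.

*The terms $J_t$.* Part 1 of Lemma 1 gives $\mathbb E[\overline x_a\mid\mathcal T]\le2p_a$. For each arm, the $p_{t,a}$ sum to at most $25\ell$ while it is immature. Afterwards,
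$$\sum_t\frac{p_{t,a}}{m_{t,a}}\le2\sum_t\log\frac{m_{t+1,a}}{m_{t,a}}\le\ell.$$
On the event of Lemma 5, Cauchy–Schwarz over mature arms and rounds gives
$$\sum p_{t,a}|\delta_{t,a}|\le\Big(\sum\frac{p_{t,a}}{m_{t,a}}\Big)^{1/2}\Big(\sum m_{t,a}\delta_{t,a}^2\Big)^{1/2}\le C\ell\sqrt{DTH}.$$
Thus $\mathbb E[\sum_tJ_t\mid\mathcal T]\le C\ell(D+wDT+\sqrt{DTH})$ on that event.

*The terms $I_t$.* We use $(\delta-y)_+\le\delta^2/(4y)$, valid for $y>0$, in two ways. Since $\psi_a\ge wT/m_a$, Lemma 5 gives
$$\sum_tI_t\le32\ell H/w.$$
The definition of $\mu_a$ also gives $\psi_a+w/(3\rho)\ge w/(3\mu_a)$. Therefore
$$\sum_{\tau\le t}I_\tau\le\frac{E_t}w+\frac{wDT}\rho=\frac{E_t+h}w.$$
If $b<D$, this is at most $C\ell^2h/w$ at the last round played. If $b\ge D$, then $H\le h$ and the first bound suffices. In both cases, the sum over the rounds played is at most $C\ell^2\min\{H,h\}/w$. ∎

### D.1 Proof of Theorem 2

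Epoch $j\ge0$ has target $b_j=2^jb$ and parameter $h_j\ge b_j$. There are at most $\ell$ epochs, since restarts stop once $b_j\ge D$.

If $j\ge1$ and $H\le h_{j-1}$, then epoch $j$ is reached with probability at most $CDTe^{-\ell}$, and it contributes $\mathcal O(1)$. Every other epoch has $b_j\le\max\{b,2H\}$.

When $b_j\le\sqrt D$, we have $h_j^2/b_j=(D^2/b_j)^{1/3}$, so
$$\frac{\min\{H,h_j\}^2}{b_j}\le\min\Big\{\frac{H^2}b,\Big(\frac{D^2}b\Big)^{1/3}\Big\}.$$
When $b_j>\sqrt D$, we have $h_j=b_j$, and the left side is at most $b_j$. By Lemma 7, each epoch thus contributes at most $C\ell^2(\sqrt{DT\Phi_b(H)}+D)$. ∎

### D.2 Proof of Corollary 1

Note that $b\le k\le\phi\le D$. For part 1, use code length $\log(2|\mathcal L|)$ on $\mathcal L$ and $\log(2|\mathcal L'|)$ on $\mathcal L'\setminus\mathcal L$. Then $H=\mathcal O(b)$ on $\mathcal L$ and $H=\mathcal O(k\log D)$ on $\mathcal L'$. Apply Theorem 2.

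For part 2, apply Theorem 1 with $U=\sqrt{DT\phi}/\Lambda\le DT/256$, and take $\mathcal L=\{\overline{\boldsymbol\Theta}\}$ and $\mathcal L'=\mathcal L_k$. Each of the three terms in its minimum is at least $\Lambda\sqrt{DTb}$. ∎

### D.3 Proofs of Corollaries 2 and 3

The matrices of rank at most $R$ and Frobenius norm at most one have an $\varepsilon$-cover of size at most $(9/\varepsilon)^{(N+M+1)R}$. This is shown in the proof of the covering lemma of [1], following [19].

For each $R\le\min\{N,M\}$, rescale this to a $T^{-1/2}$-cover of such matrices of norm at most $\sqrt D$, a set that contains $\boldsymbol\Theta^*_R$. Clip the entries to $[0,1]$, which does not increase any distance to $\boldsymbol\Theta^*$. Give each element a code length equal to the log size of its cover plus $\log(2D)$. These lengths use at most half of the allowed mass, and
$$H(\boldsymbol\Theta^*)\le C\ell(N+M)R+2T\|\boldsymbol\Theta^*-\boldsymbol\Theta^*_R\|_{\mathrm F}^2\qquad\text{for every }R.$$
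Theorem 2 with $b=\sqrt D\le N+M$ proves Corollary 2.

For part 1 of Corollary 3, add $\overline{\boldsymbol\Theta}$ to the catalogue with code length $\log2$, and take $b=N/R^3\ge2$. Then $(D^2/b)^{1/3}=NR$, so $\Phi_b(H)=\widetilde{\mathcal O}(NR)$ on matrices of rank at most $R$. At $\overline{\boldsymbol\Theta}$ we have $H\le2$, so $\Phi_b(H)=\mathcal O(b)$. Finally, $\sqrt{DTb}=U_R/R^2\ge D$.

For part 2, apply Theorem 1 with $U=\Lambda U_R$ and $k=N$. The smallest of the three terms is $D^3T^2/U^3=U_R/(R^2\Lambda^3)$. ∎
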